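# Mass Transport Yields the Asymptotically Best Unbiased Hybrid Sampler on Every Bounded-Degree Network

Claude

*Autonomous unpublished manuscript*

Abstract—**A hybrid graph sampler estimates a node average by crawling to neighbors and by guessing node IDs, where a guess succeeds with probability β. We determine how accurate it can be when both the exploration rule and the estimator are arbitrary. For every large-size limit of bounded-degree graphs and every β, the best asymptotic variance of an unbiased sampler is the value of a mass transport problem. A single self-tuned sampler, exactly unbiased on every graph, attains this value on all such networks. Biased samplers do no better in the local minimax sense if their crawl depth is bounded, or if the network is spatial with visible edge displacements. We then consider tree-like networks of minimum degree three whose hidden communities are joined by random bridges of density of order β. As β → 0, the optimum over all samplers, multiplied by β, tends to the square of an explicit Kantorovich–Rubinstein-type norm. The best mixture of Metropolis–Hastings crawling and random jumps can be worse by an arbitrarily large factor.**

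## I. Introduction

Large networks can usually be measured only through a query interface, which offers two ways to reach a node. One can crawl to a neighbor of a known node, which is cheap but gives correlated observations. One can also guess an ID, which gives a uniform node but succeeds only with a probability β that is often small.

Xu, Lee and Eun [1] analyzed a sampler that attempts a jump with probability α and otherwise takes a step of the Metropolis–Hastings random walk (MHRW). They expressed its asymptotic variance through the spectrum of the walk, proved convexity in α, and gave conditions for α = 0 or α = 1 to be best. This optimizes over a one-parameter family. The underlying design question is broader: what is the best way to spend a query budget on a given network, and can a sampler achieve it without knowing the network?

Earlier studies address parts of this question. Other combinations of walks and jumps appear in [2], [3], non-backtracking walks in [4], and optimal weights for a given referral tree in [5]. Chierichetti and Haddadan [6] found the worst-case cost of pure crawling, up to constants, for a given mixing time and average degree. Greenwood and Wefelmeyer [7] treated efficient estimation from one trajectory of a reversible chain.

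The closest work to our explicit formula is by Webber, Aristoff and Simpson [8]. They showed that optimal splitting of a Markov chain replaces the mean square of the one-step fluctuation of the Poisson solution by its squared mean. A related optimum for one-dimensional diffusions is in [9]. These results optimize within a fixed class of methods, with an observed state and no jumps.

In this paper, we optimize over the exploration rule and the estimator together. Our results are as follows.

- On every bounded-degree network, with no model assumed, the best unbiased sampler is described by a mass transport problem. One sampler attains its value on all networks (Theorem 1).
- The same value is a local minimax bound for biased samplers of bounded depth. On spatial networks with visible displacements it holds for all samplers (Theorem 2).
- On tree-like networks of minimum degree three with hidden communities and sparse random bridges, we compute the optimum over all samplers as β → 0 (Theorem 3). An optimal transport norm takes the place of the spectral formula of [1].

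Several ingredients are classical. Particular unbiased estimators have been built by sharing mass between nodes [10], [12], and edge reciprocity is used for estimation in [11]. Our duality follows the idea of Elfving's theorem on optimal design [13]. We also use Neyman allocation, Lahiri's unbiased ratio device [14], and perturbations of the kind used in [7].

All results are asymptotic. The lower bounds let the network size grow before the budget, and the self-tuned sampler searches a list of candidates with no rate of convergence claimed. We leave open whether biased samplers of unbounded depth can beat the bound on a general network.

## II. Preliminaries

This section fixes our notion of a large network and recalls two information inequalities.

### A. Mathematical Background

Fix Δ ≥ 3 and a finite set of labels. A *graph* is finite, simple and undirected, has degrees at most Δ, and has labels on its nodes and half-edges. It need not be connected.

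Let $\mu_G$ be the law of the component of a uniform root in $G$. A *network* is a limit of such laws, where convergence means that the law of the $r$-ball around the root converges for every $r$ [15]. Taking disjoint unions shows that networks form a convex set.

A function $g(G,v)$ is *local* if, for some radius $r$, it depends only on the isomorphism type of the rooted subgraph induced on the $r$-ball around $v$. We fix a local function $f$, such as a degree indicator or the clustering coefficient, and estimate its mean $\mu(f)$.

A *flow* is a function $J(u,v)=-J(v,u)$ with the following property for some $r$. It vanishes when $u$ and $v$ are more than $r$ apart, and otherwise depends only on the $r$-ball around $u$ with $v$ marked. Its divergence $\operatorname{div}J(u)=\sum_v J(u,v)$ sums to zero over every graph.

A law with root $o$ is *unimodular* if $\mathbb E\sum_v\varphi(o,v)=\mathbb E\sum_v\varphi(v,o)$ for all measurable, isomorphism-invariant $\varphi\ge0$. It suffices to check this for $\varphi$ supported on adjacent pairs [16, Prop. 2.2]. Every unimodular law on labeled trees is a limit of finite graphs [17], [18, Thm. 5.1]. A unimodular law is *ergodic* if every event that does not depend on the root has probability 0 or 1.

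### B. Information Inequalities

Let $(P_\theta)_{|\theta|\le a}$ have densities relative to $P_0$ that are bounded away from zero and have bounded continuous θ-derivatives. Let $I(\theta)$ be the Fisher information, and suppose the target is affine in θ with slope $\gamma$. The Cramér–Rao and van Trees [19] inequalities give

$$\operatorname{Var}_0\ge\frac{\gamma^2}{I(0)},\qquad \sup_\theta \mathrm{MSE}_\theta\ge\frac{\gamma^2}{\sup_\theta I(\theta)+10/a^2}. \tag{1}$$

The first holds for unbiased estimators and the second for all estimators.

## III. Hybrid Sampling Model

We now define general hybrid samplers, characterize the unbiased ones that jump once, and construct the self-tuned sampler.

### A. Model Description

A query of a node returns its label, its half-edge labels, and its neighbors' IDs in uniformly random order. IDs are used only to recognize nodes seen before. Each step of a *sampler* is one of two kinds:

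- A *crawl step* queries a listed neighbor of any previously queried node.
- A *jump attempt* succeeds with probability β, and then queries a uniform node, called a *seed*.

The sampler may be randomized and adaptive. Its number of seeds, its number of crawl steps and its output $Y$ are bounded by some constant. Its *cost* is the expected number of steps,

$$C=\beta^{-1}\,\mathbb E[\#\text{seeds}]+\mathbb E[\#\text{crawl steps}].$$

It has *depth* at most $r$ if it only queries nodes within distance $r$ of their seed.

On a network μ, each seed is the root of an independent copy drawn from μ. We write $C_\mu$, $V_\mu$ and $R_\mu$ for the cost, variance and mean squared error. They are the limits of the same quantities on graphs $G$ with $|G|\to\infty$ and $\mu_G\to\mu$.

A sampler is *unbiased* if $\mathbb E_\mu Y=\mu(f)$ for every network μ. The sampler of [1], started at a seed and run for a fixed time, is an example. Repeating an unbiased sampler under budget $t$ gives variance asymptotic to $C_\mu V_\mu/t$, so $C_\mu V_\mu$ is its asymptotic variance [20].

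### B. Structure of Unbiased Probes

A *probe* is a sampler with exactly one seed. It behaves on a graph $G$ exactly as on $\mu_G$.

**Lemma 1:** A probe is unbiased if and only if there is a flow $J$ such that, on every graph,

$$\mathbb E[Y\mid \text{seed}=u]=f(u)+\operatorname{div}J(u). \tag{2}$$

*Proof:* Sufficiency is clear. Conversely, $g(G,u)=\mathbb E[Y\mid u]-f(u)$ is local, say of radius $r$, and sums to zero over every graph. Define

$$a(H,u)=\sum_{S:\,u\in S\subseteq V(H)}(-1)^{|V(H)\setminus S|}\,g(H[S],u).$$

Möbius inversion gives $g(G,u)=\sum_{S\ni u}a(G[S],u)$.

If a node of $H$ is farther than $r$ from $u$, the terms with and without that node cancel, so $a(H,u)=0$. Exchanging the order of summation gives $\sum_u a(H,u)=0$. Now put

$$J(u,v)=\sum_{S\ni u,v}\frac{a(G[S],u)-a(G[S],v)}{|S|}.$$

Only sets within distance $2r$ of $u$ contribute, so $J$ is a flow. Summing over $v$ gives $\operatorname{div}J=g$. ■

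We define the *transport value* of a network by

$$\Gamma(\mu)=\inf_{\text{flows }J}\ \ \inf_{\text{probes satisfying (2)}} C_\mu V_\mu. \tag{3}$$

The flow moves the values of $f$ between nodes to even them out. The probe then pays for measuring the transported value at its seed.

### C. A Self-Tuned Sampler

Given its internal randomness, a probe with at most $k$ crawl steps follows one of finitely many deterministic explorations. We may average its output given the exploration and the answers, since this preserves (2) and does not increase the variance. Such probes are described by finitely many real parameters. For each $k$, choose a countable dense set of the unbiased ones.

Add the countably many splitting probes of Section V-B, and enumerate everything as $S_1,S_2,\dots$. Let $c=1+\beta\cdot\#\text{crawl steps}$ be the normalized cost of a run. Choose nondecreasing numbers $b_i\ge i$ such that $|Y|,c\le b_i$ for $S_i$, for every β and every graph.

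Given a budget $t$, put $\tau=\beta t$ and $K=\max\{i:b_i\le\tau^{1/100}\}$. The *self-tuned sampler* works as follows.

1. Run each of $S_1,\dots,S_K$ independently $\lceil\sqrt\tau\rceil$ times. Record the empirical mean $\hat c_i$ of $c$ and the empirical variance $\hat v_i$ of $Y$.
2. Select an index $i$ minimizing $\hat c_i\hat v_i$.
3. Output the average of $\lfloor(\tau-\tau^{0.9})/\hat c_i\rfloor$ fresh runs of $S_i$.

**Lemma 2:** For large τ, this sampler is unbiased and has cost at most $t$ on every graph and every network. As $\tau\to\infty$, uniformly in β and in the graph or network,

$$\beta t\,R\le(1+o(1))\min_{i\le K}\beta\,C(S_i)V(S_i)+o(1).$$

*Proof:* See Appendix A. ■

## IV. Optimal Asymptotic Variance

In this section, we show that Γ also bounds samplers that coordinate many seeds adaptively, and that it is attained.

### A. Main Results for General Networks

**Theorem 1:** Fix $\beta\in(0,1]$ and a network μ.

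(a) Every unbiased sampler satisfies $C_\mu V_\mu\ge\Gamma(\mu)$.

(b) Run the self-tuned sampler with budget $t\to\infty$ on any sequence of graphs or networks converging to μ. Then $\limsup tR\le\Gamma(\mu)$.

Call μ *spatial* if each half-edge label encodes a vector in some $\mathbb Z^k$, and almost surely the nodes can be placed in $\mathbb Z^k$ so that these vectors are the edge displacements. The number of nodes at a point must be bounded by a constant. No restriction is placed on cycles or on long-range dependence.

**Theorem 2:** Fix β, a network μ and a neighborhood $U$ of μ. For each $t$, take a sampler, possibly biased, whose cost is at most $t$ on $U$. Suppose that the depths of these samplers are bounded, or that μ is spatial. Then

$$\liminf_{t\to\infty}\ t\sup_{\nu\in U}R_\nu\ \ge\ \Gamma(\mu).$$

### B. A Least Favorable Perturbation

Fix $r$ at least the radius of $f$. A *record* is the list of answers obtained by querying all nodes within distance $r$ of a seed, with nodes renamed in order of discovery. The set $\mathcal B$ of records is finite. Each network induces a law on $\mathcal B$, which we denote by the same symbol.

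There are finitely many deterministic one-seed explorations $A$ of depth at most $r$ without repeated queries. Each partitions $\mathcal B$ into *cells* according to the answers it receives.

**Lemma 3:** There is a signed measure σ on $\mathcal B$ such that:

(i) $\sigma=\sum_{j=1}^k a_j\mu_{G_j}$ for some graphs $G_j$ and reals $a_j$ with $\sum_j a_j=0$;

(ii) $\sigma(f)\ge\sqrt{\Gamma(\mu)}$;

(iii) for every $A$, σ vanishes on the μ-null cells, and $\sum_{\text{cells }B}\sigma(B)^2/\mu(B)\le C_\mu(A)$.

*Proof:* Call a function on $\mathcal B$ *null* if it has mean zero under every $\mu_G$. Define a seminorm by

$$\|g\|=\inf\sum_A\sqrt{C_\mu(A)\operatorname{Var}_\mu(y_A)}.$$

The infimum is over decompositions $g=\sum_A y_A+g_0$ in which $y_A$ is constant on the cells of $A$ and $g_0$ is null. It is finite because the full exploration is one of the $A$.

Given such a decomposition of $f$, choose $A$ with probability $q_A>0$, run it, and output

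$$\sum_{A'}\mu(y_{A'})+\frac{y_A-\mu(y_A)}{q_A}.$$

The mean given the record is $f-g_0$, so this probe is unbiased. Its cost times its variance on μ is

$$\Big(\sum_A q_AC_\mu(A)\Big)\Big(\sum_A\operatorname{Var}_\mu(y_A)/q_A\Big).$$

Optimizing over $q$ and using Lemma 1 gives $\Gamma(\mu)\le\|f\|^2$.

By the Hahn–Banach theorem, there is a linear functional σ with $\sigma(f)=\|f\|$ and $|\sigma(g)|\le\|g\|$ for all $g$. This gives (ii). Since σ annihilates null functions and constants, finite-dimensional linear algebra gives (i).

Finally, $\sigma(y)^2\le C_\mu(A)\mu(y^2)$ whenever $y$ is constant on the cells of $A$. Take $y$ to be the indicator of a μ-null cell, and then $y=\sigma(B)/\mu(B)$ on each remaining cell $B$. This gives (iii). ■

**Lemma 4:** Let $\nu_\theta=\nu_0+\theta\sigma$ be laws on $\mathcal B$ with $\nu_\theta\ge(1-\eta)\mu$. Suppose the seeds have independent records with law $\nu_\theta$. Then the transcript of any sampler of depth at most $r$ has $I(\theta)\le(1-\eta)^{-2}C_{\nu_\theta}$.

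*Proof:* For a single exploration $A$, Lemma 3(iii) gives

$$\sum_B\frac{\sigma(B)^2}{\nu_\theta(B)}\le\frac{C_\mu(A)}{1-\eta}\le\frac{C_{\nu_\theta}(A)}{(1-\eta)^2}. \tag{4}$$

Condition on the sampler's internal randomness and on the outcomes of its jump attempts, whose laws do not depend on θ. Each answer concerns only one record. A transcript therefore confines record $i$ to a cell $B_i$, and has likelihood $\prod_i\nu_\theta(B_i)$.

The score is $\sum_i s_i$, where $s_i=\sigma(B_i)/\nu_\theta(B_i)$. Here $s_i$ is the sum of the martingale increments of the score at the queries to copy $i$. Hence the $s_i$ are orthogonal.

Condition further on all records except record $i$. Then copy $i$ is either never opened or explored by a fixed $A$, so (4) bounds the conditional mean of $s_i^2$. Taking expectations and summing over $i$ proves the claim. ■

*Proof of Theorems 1 and 2:* Let $r$ bound both the depth and the radius of $f$. For $\eta\in(0,1)$ and small $|\theta|$,

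$$\nu_\theta=(1-\eta)\mu+\sum_{j=1}^k(\eta/k+\theta a_j)\,\mu_{G_j}$$

is a network that satisfies the hypothesis of Lemma 4. The target $\nu_\theta(f)$ has slope $\sigma(f)\ge\sqrt{\Gamma(\mu)}$.

Every individual sampler has finite depth. If it is unbiased, the first inequality in (1) gives $C_{\nu_0}V_{\nu_0}\ge(1-\eta)^2\Gamma(\mu)$. The left side is a polynomial in η, so letting $\eta\to0$ proves Theorem 1(a).

Theorem 1(b) follows from Lemma 2. Indeed, $\inf_i C_\mu(S_i)V_\mu(S_i)=\Gamma(\mu)$, and each product is continuous in μ.

For small η, all $\nu_\theta$ lie in $U$. The second inequality in (1) then gives

$$\sup_{\nu\in U}R_\nu\ge\frac{\Gamma(\mu)}{(1-\eta)^{-2}t+O(1)}.$$

Letting $t\to\infty$ and then $\eta\to0$ proves Theorem 2 for bounded depth. The spatial case is in Appendix B. ■

## V. Slowly Mixing Networks

The trade-off in [1] is sharpest when a walk needs about $1/\beta$ steps to change community. We solve (3) in this regime for tree-like networks. Here $f$ depends only on a node's label and degree, and half-edges are unlabeled.

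### A. Hidden Communities and the Transport Norm

A *community* is any ergodic unimodular law $x$ on labeled trees with all degrees in $[3,\Delta]$. Let $m(x)$ be its mean of $f$ and $d(x)$ its mean degree. Let π be a probability measure on communities, and let $\kappa(x,y)\ge0$ be bounded, measurable and symmetric. Put

$$Q(x,dy)=\kappa(x,y)\,\pi(dy)/d(x).$$

A *$y$-branch* is obtained by drawing a tree from $y$, biased by the root degree, and removing a uniform edge at the root together with everything beyond it.

For small β, we define $\mu_\beta=\mu_\beta(\pi,\kappa)$ as follows. Draw $x$ from π and a tree from $x$. Moving away from the root, each edge leaving a node of community $x$ independently becomes a *bridge* to $dy$ with probability $\beta Q(x,dy)$. The subtree beyond a bridge is replaced by a fresh $y$-branch, which is treated in the same way. The sampler is told neither the communities nor the bridges.

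To see that $\mu_\beta$ is a network, consider an edge at the root. If it is not a bridge, its two sides are exchangeable because $x$ is unimodular. Bridges carry the symmetric measure $\beta\kappa(x,y)\pi(dx)\pi(dy)$ and join independent branches. Thus $\mu_\beta$ is unimodular, even with communities marked, and the facts in Section II-A apply.

For a bounded antisymmetric function $J$ on pairs of communities, write

$$\operatorname{div}J(x)=d(x)\!\int\! J(x,y)\,Q(x,dy),\qquad |J|(x)=d(x)\Big(\int\! J(x,y)^2\,Q(x,dy)\Big)^{1/2}.$$

With sd denoting standard deviation, define

$$T=\inf_J\ \big\{\operatorname{sd}_\pi(m+\operatorname{div}J)+\pi(|J|)\big\}. \tag{5}$$

The second term is the price of moving mass across bridges by crawling. The first term is the imbalance left for the jumps to average out.

**Lemma 5:** $T=\sup\operatorname{Cov}_\pi(m,h)$, where the supremum is over bounded $h$ and bounded symmetric $s$ such that

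$$\operatorname{Var}_\pi(h)\le1,\qquad \int\big(s(x,y)-h(x)\big)^2\,Q(x,dy)\le1\quad\text{for }\pi\text{-a.e. }x. \tag{6}$$

*Proof:* See Appendix C. ■

The second constraint is a Lipschitz condition. With finitely many communities, it implies

$$|h(x)-h(y)|\le\rho_{xy}:=Q_{xy}^{-1/2}+Q_{yx}^{-1/2}.$$

Thus Lemma 5 is a duality of Kantorovich–Rubinstein type.

Let $U_\eta$ consist of the networks $\mu_\beta(\pi',\kappa')$ with $|d\pi'/d\pi-1|\le\eta$ and $|\kappa'-\kappa|\le\eta\kappa$.

**Theorem 3:** Fix π and κ. Let $\beta\to0$ and $\beta t\to\infty$, at any relative speed.

(a) $\beta\,\Gamma(\mu_\beta)\to T^2$.

(b) Fix $\eta>0$. Any samplers with cost at most $t$ on $U_\eta$, of any bias and depth, satisfy $\liminf\beta t\sup_{U_\eta}R\ge T^2$.

(c) The self-tuned sampler satisfies $\lim_{\eta\to0}\limsup\beta t\sup_{U_\eta}R= T^2$.

*Proof:* See Appendix D. ■

### B. Splitting Probes

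The probes that approach $T^2$ first identify the seed's community from a short walk. They then launch a community-dependent number of long walks. All walks are non-backtracking, except that they reverse at leaves.

Fix $r\ge1$, at least the radius of $f$. For a histogram $z$ of $r$-balls with non-isolated roots, put

$$d(z)=1/z(1/\!\deg),\qquad m(z)=d(z)\,z(f/\!\deg).$$

The other parameters are a rational $\delta>0$, an antisymmetric function $J(z,z')$, and a positive function $w(z)$. Both functions are polynomials with rational coefficients. Let $\ell=1+\lceil\beta^{-1/2}\rceil$ and $L=\lceil\delta/\beta\rceil$.

1. Obtain a seed. If it is isolated, output its value of $f$. Otherwise, start from a uniform edge at the seed and grow a walk $\omega=(v_1,\dots,v_\ell)$ in both directions, with the seed at a uniformly chosen position. Read the histogram $z$ of the $r$-balls along ω.
2. Put $N=\lceil w(z)/\delta\rceil$. Extend ω beyond $v_\ell$ by $N$ independent walks of $\ell+L$ steps. Read the histogram $z_k$ along the last ℓ nodes of walk $k$.
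3. Output

$$Y=m(z)+\frac{d(z)}{\delta N}\sum_{k=1}^N J(z,z_k). \tag{7}$$

Both $|Y|$ and the normalized cost are bounded uniformly in β, as Section III-C requires.

**Lemma 6:** A splitting probe is unbiased on every graph, for any local $f$ of radius at most $r$.

*Proof:* For a walk ω, let $M(\omega)$ be the product of $1/\max(\deg v-1,1)$ over its interior positions. This weight is invariant under reversal.

On a graph with $n$ nodes, step 1 selects position $i$ and walk ω with probability $M(\omega)/(n\ell\deg v_i)$. Hence ω has probability $M(\omega)/(n\,d(z))$, and $m(z)=\mathbb E[f(\text{seed})\mid\omega]$.

Since $N$ depends only on ω, the second term of (7) has mean

$$\frac1{\delta n}\sum_{\omega'}M(\omega')\,J(z_{\rm first},z_{\rm last}).$$

The sum is over walks $\omega'$ with $2\ell+L$ nodes. Reversal exchanges the first and last histograms, so the sum is zero. ■

### C. Discussion on Two Extreme Cases

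The two extreme cases of [1] have counterparts here. In the first, long walks bring no gain, and it suffices to jump and average locally.

**Proposition 1:** $T=\operatorname{sd}_\pi(m)$ if and only if some symmetric $s$ satisfies $\int(s(x,y)-m(x))^2Q(x,dy)\le\operatorname{Var}_\pi(m)$ for almost every $x$.

*Proof:* We may assume that $m$ is not constant. Given $s$, clip it to the interval spanned by $m$, and apply Lemma 5 to the pair $(m,s)/\operatorname{sd}_\pi(m)$. The reverse inequality follows from $J=0$.

Conversely, Appendix C produces a square-integrable pair satisfying (6) with $\operatorname{Cov}_\pi(m,h)=T$. If $T=\operatorname{sd}_\pi(m)$, equality in the Cauchy–Schwarz inequality forces $h=(m-\pi(m))/\operatorname{sd}_\pi(m)$. Rescaling the pair gives $s$. ■

In the second case, transport removes the whole imbalance.

**Proposition 2:** Suppose there are finitely many communities, and any two are joined by a path of ρ-length at most 2. Then $T=\min\{\pi(|J|):m+\operatorname{div}J\text{ is constant}\}$.

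*Proof:* The second constraint in (6) confines $h$ to an interval of length 2, so the first is redundant. Applying Lemma 5 to $\lambda^2\kappa$ and rescaling shows that, for every $\lambda\ge1$,

$$T=\inf_J\{\lambda\operatorname{sd}_\pi(m+\operatorname{div}J)+\pi(|J|)\}.$$

Near-minimizers are bounded on the pairs with $\kappa>0$. Take a convergent subsequence as $\lambda\to\infty$. ■

### D. Comparison with the Best Jump Probability

Take four 3-regular communities, distinguished by their labels, with masses $(\frac12-p,\ p,\ p,\ \frac12-p)$ and $p\le\frac14$. Let $f$ be the indicator of communities 3 and 4. Set

$$\pi_xQ_{xy}=\begin{cases}1/p&\text{for }\{x,y\}=\{1,2\},\{3,4\},\\ 1&\text{for }\{x,y\}=\{2,3\},\{1,4\},\\ 0&\text{otherwise.}\end{cases}$$

Here $f$ has variance $1/4$, and its lag-one autocorrelation under the MHRW is $1-8\beta$. Apply Jensen's inequality to equation (12) of [1]. In the large-graph limit, for every α, the asymptotic variance $\upsilon(\alpha)$ of that sampler satisfies

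$$\beta\,\upsilon(\alpha)\ge\frac1{16}-\frac\beta4 .$$

To bound $T$, write $F_{xy}=3\pi_xQ_{xy}J(x,y)$. Then

$$\pi_x\operatorname{div}J(x)=\sum_yF_{xy},\qquad \pi_x|J|(x)=\Big(\sum_yF_{xy}^2/Q_{xy}\Big)^{1/2}.$$

The choice $F_{12}=F_{34}=\frac14-\frac p2$, $F_{23}=\frac14$ and $F_{14}=0$ makes $m+\operatorname{div}J$ constant. All rates on this route are at least $1/p$, so

$$T^2\le\frac{(2+2\sqrt2)^2}{16}\,p<\frac32\,p.$$

As β → 0, the best jump probability therefore loses a factor of at least $1/(24p)$, which is unbounded.

The loss comes from where the walk spends its budget, and a better estimator cannot remove it. In the lower bound of Appendix D, take $h=f-\frac12$. Take $s=0$ on the pairs $\{2,3\}$ and $\{1,4\}$, and $s=h$ on the other two. Any sampler that makes at most $kpt$ expected crawl steps from communities 2 and 3, throughout $U_\eta$, then has

$$\liminf\beta t\sup_{U_\eta}R\ge\frac1{16+4k}.$$

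## VI. Conclusion

We have identified the best asymptotic variance of unbiased hybrid sampling on every bounded-degree network, and constructed one sampler that attains it. Bias gives no local minimax gain at bounded depth or on spatial networks. For tree-like hidden communities with sparse random bridges, the optimum over all samplers is given by an explicit transport norm as β → 0. It prescribes routing the imbalance of $f$ along a cheapest flow and crawling in proportion to the size of that flow. Removing the depth restriction for general networks, and tuning the sampler at a practical rate, remain open.

## References

[1] X. Xu, C.-H. Lee, and D. Y. Eun, "A general framework of hybrid graph sampling for complex network analysis," in *IEEE INFOCOM*, 2014.

[2] K. Avrachenkov, B. Ribeiro, and D. Towsley, "Improving random walk estimation accuracy with uniform restarts," in *WAW*, 2010.

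[3] F. Murai, B. Ribeiro, D. Towsley, and P. Wang, "Characterizing directed and undirected networks via multidimensional walks with jumps," arXiv:1703.08252.

[4] C.-H. Lee, X. Xu, and D. Y. Eun, "Beyond random walk and Metropolis-Hastings samplers: Why you should not backtrack for unbiased graph sampling," in *ACM SIGMETRICS*, 2012.

[5] S. Roch and K. Rohe, "Generalized least squares can overcome the critical threshold in respondent-driven sampling," arXiv:1708.04999.

[6] F. Chierichetti and S. Haddadan, "On the complexity of sampling vertices uniformly from a graph," in *ICALP*, 2018.

[7] P. E. Greenwood and W. Wefelmeyer, "Reversible Markov chains and optimality of symmetrized empirical estimators," *Bernoulli*, vol. 5, 1999.

[8] R. J. Webber, D. Aristoff, and G. Simpson, "A splitting method to reduce MCMC variance," arXiv:2011.13899.

[9] M. Chak, T. Lelièvre, G. Stoltz, and U. Vaes, "Optimal importance sampling for overdamped Langevin dynamics," arXiv:2307.11744.

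[10] Z. W. Birnbaum and M. G. Sirken, "Design of sample surveys to estimate the prevalence of rare diseases: Three unbiased estimates," *Vital and Health Statistics*, ser. 2, no. 11, 1965.

[11] M. J. Salganik and D. D. Heckathorn, "Sampling and estimation in hidden populations using respondent-driven sampling," *Sociological Methodology*, vol. 34, 2004.

[12] M. Kurant, A. Markopoulou, and P. Thiran, "Towards unbiased BFS sampling," *IEEE JSAC*, vol. 29, 2011.

[13] G. Elfving, "Optimum allocation in linear regression theory," *Ann. Math. Statist.*, vol. 23, 1952.

[14] D. B. Lahiri, "A method of sample selection providing unbiased ratio estimates," *Bull. Int. Statist. Inst.*, vol. 33, 1951.

[15] I. Benjamini and O. Schramm, "Recurrence of distributional limits of finite planar graphs," *Electron. J. Probab.*, vol. 6, 2001.

[16] D. Aldous and R. Lyons, "Processes on unimodular random networks," *Electron. J. Probab.*, vol. 12, 2007.

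[17] G. Elek and G. Lippner, "Sofic equivalence relations," *J. Funct. Anal.*, vol. 258, 2010.

[18] I. Benjamini, R. Lyons, and O. Schramm, "Unimodular random trees," arXiv:1207.1752.

[19] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér-Rao bound," *Bernoulli*, vol. 1, 1995.

[20] P. W. Glynn and W. Whitt, "The asymptotic efficiency of simulation estimators," *Operations Research*, vol. 40, 1992.

## Appendix

### A. Proof of Lemma 2

Given step 1, the output is an average of a fixed number of independent unbiased runs. It is therefore unbiased.

Put $b=\tau^{1/100}$, $\varepsilon=\tau^{-1/8}$, $c_i=\beta C(S_i)$ and $v_i=V(S_i)$. Let $E$ be the event that the empirical means of $c$, $Y$ and $Y^2$ are within ε of their expectations for every $i\le K$. Since $K\le b$, Chebyshev's inequality gives

$$P(E^c)\le\frac{3Kb^4}{\sqrt\tau\,\varepsilon^2}\le3\tau^{-0.2}.$$

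Because $\hat c_i\ge1$, the total cost multiplied by β is at most

$$b^2\lceil\sqrt\tau\rceil+(\tau-\tau^{0.9})(1+\varepsilon)+3b\tau^{0.8}.$$

This is less than τ for large τ.

Let $j$ be the selected index. Then $\tau R\le(1+o(1))\,\mathbb E[\hat c_jv_j]$. On $E$, we have $|\hat v_i-v_i|\le3b\varepsilon$ and $|\hat c_i\hat v_i-c_iv_i|\le4b^2\varepsilon$, so

$$\hat c_jv_j\le\min_{i\le K}c_iv_i+7b^2\varepsilon.$$

The event $E^c$ contributes at most $3b^3\tau^{-0.2}$. Both error terms tend to zero. ■

### B. Proof of Theorem 2 for Spatial Networks

Lay a grid of cubes of side $L$ at a uniformly random offset, and delete the edges between different cubes. The resulting components, called *pieces*, have at most $r_0=r_0(L)$ nodes. Take σ from Lemma 3 with $r\ge2r_0$.

By Lemma 3(iii) for the full exploration, σ vanishes on μ-null records. For small $|\theta|$, $\mu+\theta\sigma$ is therefore a law on records that dominates $(1-\eta)\mu$. Let $\nu_\theta$ be the law of the seed's piece under this law.

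We first check that $\nu_\theta$ is a network. Let φ be an invariant function of a graph with two marked nodes. Define $J(u,v)$ as the average over offsets of

$$\big(\varphi(H,u,v)-\varphi(H,v,u)\big)\,\mathbf 1\{u,v\text{ lie in a common piece }H\}.$$

On a general graph, use this definition when the $r_0$-balls around both $u$ and $v$ admit a spatial placement with the given constants. Otherwise put $J=0$.

This is a flow of radius at most $2r_0$, so Lemma 3(i) gives $(\mu+\theta\sigma)(\operatorname{div}J)=0$. Hence $\nu_\theta$ is unimodular. Its root is therefore uniform given the piece, and $\nu_\theta$ is a finite mixture of laws $\mu_H$.

As $L\to\infty$, $\nu_0$ converges to μ. Thus $\nu_\theta\in U$ for large $L$ and small $|\theta|$.

Any sampler on $\nu_\theta$ can be simulated at the same cost, and with depth at most $r$, on records drawn from $\mu+\theta\sigma$. The simulator draws an offset for each seed and uses the visible displacements to drop cut edges from the neighbor lists. So Lemma 4 applies.

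Finally, $\nu_\theta(f)=(\mu+\theta\sigma)(f_L)$, where $f_L$ is the value of $f$ after cutting, averaged over offsets. The difference $f_L-f$ is $O(1/L)$ and is determined by one fixed exploration. Lemma 3(iii) and the Cauchy–Schwarz inequality give

$$\sigma(f_L)\ge\sqrt{\Gamma(\mu)}-O(1/L).$$

Apply (1), let $t\to\infty$, and then let $\eta\to0$ and $L\to\infty$. ■

### C. Proof of Lemma 5

Let $\xi(dx,dy)=\kappa(x,y)\pi(dx)\pi(dy)$. This measure is symmetric, so $\pi(\operatorname{div}J)=0$ and $\int sJ\,d\xi=0$. For a pair satisfying (6), the Cauchy–Schwarz inequality gives

$$\operatorname{Cov}(m,h)=\operatorname{Cov}(m+\operatorname{div}J,h)+\int(s-h(x))J\,d\xi\le\operatorname{sd}(m+\operatorname{div}J)+\pi(|J|).$$

So the supremum is at most $T$.

For the converse, equip pairs $(g,F)\in L^2(\pi)\times L^2(\xi)$ with the continuous seminorm $\operatorname{sd}(g)+\pi(|F|)$, where $|F|$ is defined as $|J|$ was. Then $T$ is the distance from $(m,0)$ to the subspace of pairs $(\operatorname{div}J,J)$.

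The Hahn–Banach and Riesz theorems give a centered $h\in L^2(\pi)$ and an $a\in L^2(\xi)$ such that the functional

$$(g,F)\mapsto\pi(gh)+\int aF\,d\xi$$

is dominated by the seminorm, vanishes on the subspace, and equals $T$ at $(m,0)$.

Taking $(g,F)=(h,0)$ gives $\operatorname{Var}(h)\le1$. Put $u(x)^2=\int a(x,y)^2Q(x,dy)$, and take $g=0$ and $F=a\,\mathbf 1\{u(x)>1\}$. This gives

$$\int_{u>1}d(x)\,u(x)^2\,\pi(dx)\le\int_{u>1}d(x)\,u(x)\,\pi(dx),$$

so $u\le1$ almost everywhere.

Vanishing on the subspace means that $s(x,y)=h(x)+a(x,y)$ is orthogonal to all bounded antisymmetric functions. Hence $s$ is symmetric, and (6) holds.

Finally, clip both $h$ and $s$ to $[-n,n]$. Clipping is 1-Lipschitz, so it preserves (6). The covariance tends to $T$ as $n\to\infty$. ■

### D. Proof of Theorem 3

*Lower bounds.* Take a bounded pair satisfying (6), and shift both functions so that $\pi(h)=0$. Define

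$$\pi_\theta=(1+\theta h)\pi,\qquad \kappa_\theta(x,y)=\frac{\kappa(x,y)\,(1+\theta s(x,y))}{(1+\theta h(x))(1+\theta h(y))}.$$

For a small $a$ independent of β, the corresponding networks lie in $U_\eta$ when $|\theta|\le a$. The target has slope $\operatorname{Cov}_\pi(m,h)$, and

$$Q_\theta(x,dy)=\frac{1+\theta s(x,y)}{1+\theta h(x)}\,Q(x,dy).$$

We give the sampler additional information. At a seed, reveal its community and the tree drawn from it. When a new edge is crossed, reveal whether it is a bridge, and if so the new community and branch. These data determine all answers, up to the random order of the lists. Given the communities, the laws of the trees and branches do not depend on θ.

A seed contributes Fisher information $\pi\big(h^2/(1+\theta h)\big)\le1+O(a)$. Let $q_\theta(x)$ be the total mass of $Q_\theta(x,\cdot)$. A new edge leaving community $x$ contributes

$$\beta\int\frac{(s-h(x))^2}{(1+\theta s)^2(1+\theta h(x))^2}\,Q_\theta(x,dy)+\frac{\beta^2(\partial_\theta q_\theta(x))^2}{1-\beta q_\theta(x)}\le\beta\,\big(1+O(a+\beta)\big).$$

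The score increments are martingale differences, so $I(\theta)\le(1+O(a+\beta))\,\beta C$.

Apply (1), pass to the limit, let $a\to0$, and use Lemma 5. This proves (b), and also $\liminf\beta\Gamma(\mu_\beta)\ge T^2$.

*Identification of communities.* Fix a splitting probe. Let $\zeta(x)$ be the degree-biased law of the $r$-ball under $x$. Then $m(\zeta(x))=m(x)$ and $d(\zeta(x))=d(x)$.

On a unimodular tree with degree-biased root, the non-backtracking walk defines a stationary Markov chain on trees rooted at a directed edge. We claim that this chain is ergodic for a community.

Indeed, the indicator of an invariant set almost surely agrees on $(u,v)$ and $(v,u')$ for all distinct neighbors $u,u'$ of every node $v$. Since degrees are at least three, it agrees on all directed edges at each node. It is then independent of the root, and hence constant.

By the ergodic theorem, the histogram along ℓ steps in community $x$ converges in probability to $\zeta(x)$.

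In $\mu_\beta$, a stationary window of ℓ nodes has a bridge within distance $r+1$ with probability $O(\beta\ell)=o(1)$. By dominated convergence over $x$, its histogram is within $o(1)$, in probability, of ζ evaluated at its community.

Each extended walk of the probe has density at most Δ relative to the stationary walk, because only the degree bias at the seed is missing. Let $x$ be the seed's community and $y_k$ the community at the end of walk $k$. It follows that

$$z-\zeta(x)\to0,\qquad z_k-\zeta(y_k)\to0\qquad\text{in probability.} \tag{8}$$

*Variance and cost.* The number $N$ is bounded. Two walks that are still together separate with probability at least $1/2$ at each step, and on a tree they never meet again. With probability $1-o(1)$, therefore, all walks separate during their first ℓ steps, and no bridge is met in those steps or in step 1.

For $\ell>r$, the remaining $L$ steps then use pairwise disjoint edges that step 1 did not examine. Along them the communities follow independent Markov chains with kernel $\mathrm{Id}+\beta\mathcal L$, where

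$$\mathcal Lg(x)=\int(g(y)-g(x))\,Q(x,dy).$$

Since $\mathcal L$ is bounded, $(\mathrm{Id}+\beta\mathcal L)^L\to e^{\delta\mathcal L}$ in operator norm. Up to a coupling error $o(1)$, the $y_k$ are thus independent given $(x,z)$, with law $e^{\delta\mathcal L}(x,\cdot)$.

Regard $J$ and $w$ as functions of communities through ζ. By (8), $Y-Y'\to0$ in probability, where

$$Y'=m(x)+\frac{d(x)}{\delta N}\sum_{k=1}^NJ(x,y_k).$$

Both variables are bounded. We have $J(x,x)=0$, $e^{\delta\mathcal L}=\mathrm{Id}+\delta\mathcal L+O(\delta^2)$, and $w(z)\le\delta N\le w(z)+\delta$. Under the limiting law of the $y_k$, these give

$$\mathbb E[Y'\mid x,z]=m(x)+\operatorname{div}J(x)+O(\delta),\qquad \operatorname{Var}(Y'\mid x,z)\le\frac{|J|(x)^2+O(\delta)}{w(z)}.$$

Reading the histograms costs $O(\ell)=o(1/\beta)$ steps. Consequently,

$$\limsup_{\beta\to0}\beta CV\le\big(1+\pi(w)\big)\Big(\operatorname{Var}_\pi(m+\operatorname{div}J)+\pi\big(|J|^2/w\big)\Big)+O(\delta). \tag{9}$$

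*Choice of parameters.* Take any bounded antisymmetric measurable $J$ and any $\varepsilon>0$. Put

$$u=\operatorname{sd}_\pi(m+\operatorname{div}J),\qquad v=\pi(|J|),\qquad w=\frac{|J|+\varepsilon}{u+\varepsilon}.$$

The product in (9) is then at most $(u+v+2\varepsilon)^2$.

As $r$ grows, the maps ζ generate the Borel σ-field on communities. By martingale convergence and polynomial approximation, $J$ and $w$ are limits in probability of admissible polynomial parameters. These can be taken uniformly bounded, with $w$ bounded away from zero, so the product in (9) converges. Taking δ small, we find that for each $\varepsilon'>0$ some probe on the list satisfies

$$\limsup_{\beta\to0}\beta CV\le T^2+\varepsilon'.$$

Together with the lower bound, this proves (a).

Finally, couple one run of this probe on $\mu_\beta$ with one run on any network in $U_\eta$. The seed communities differ with probability at most η. Each of the $O(1/\beta)$ examined edges differs with probability $O(\eta\beta)$. Hence $\beta CV$ changes by $O(\eta)$, uniformly in β. Lemma 2 now gives the upper bound in (c), and (b) gives the matching lower bound. ■
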